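# Uniform Strategies and Induced Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategy is strictly-uniform when its outcomes satisfy a temporal formula in which a modality $R$ ranges over related outcomes of that same strategy. The existence of such a strategy is known to be decidable for recognizable relations between plays, and undecidable for synchronous equivalences. We ask which axioms on the relation make it decidable. We answer for all universal first-order axioms, on finite arenas and for *clocked* relations, those given by a synchronous automaton after some positions have been erased. If the axioms bound the size of induced matchings, the problem is in 2-EXPSPACE. Otherwise it is $\Sigma^1_2$-complete. In particular it is decidable for clocked total preorders, such as plausibility orders, where we show it to be 2-EXPSPACE-complete. For total preorders given by arbitrary transducers it is undecidable. For clocked relations, the same matching criterion determines when fully-uniform synthesis is decidable for the linear-time $\mu$-calculus with $R$.

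**Keywords:** uniform strategies, temporal logic, doxastic logic, synthesis, tree automata.

## 1 Introduction

A winning condition judges the outcomes of a strategy one by one. Many requirements compare them instead: a player should act alike in situations that look alike, or an observer should never be able to infer a secret. Maubert and Pinchinat [MP12] gave these requirements a common form. They equip the finite plays of an arena with a binary relation, and extend LTL with a modality $R$ that quantifies over related plays. A strategy is *fully-uniform* if its outcomes satisfy the formula when $R$ ranges over all plays. It is *strictly-uniform* if they do so when $R$ ranges over the outcomes only.

The two notions have very different algorithmic behaviour. For relations given by finite transducers, fully-uniform synthesis is decidable [MP12], though non-elementary [MPB13]. In the strict case the meaning of the formula depends on the strategy being sought, and synthesis is undecidable already for synchronous equivalence relations [MP13, BMP15]. It is 2-EXPTIME-complete for recognizable relations [MP13], which retain a bounded amount of information about each play. It is also decidable for a single agent with synchronous perfect recall, when strategies are restricted to that agent's observations [MV98].

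This work has been driven mostly by knowledge, and hence by equivalences. Yet the framework of [MP12] deliberately admits other relations, and names the plausibility preorders of doxastic logic as a reason. So we may ask the question that one asks of any modal logic: *under which axioms on the relation is the problem decidable?*

Preorders do not look promising. Comparing plays by length is a total preorder, and adding it to the binary tree makes monadic second-order logic (MSO) undecidable, since it defines the equal-level predicate (see [Tho92]). We show that strictly-uniform synthesis is nevertheless decidable for every synchronous total preorder. The reason is that a total preorder has no large *matching*, that is, no large family of distinct points $a_i,b_i$ with $a_i$ related to $b_j$ exactly when $i=j$. Matchings turn out to be the only obstacle.

We work with finite arenas and *clocked* relations, which include the synchronous relations and asynchronous perfect recall. Several relations are allowed if they share a clock. Our results are the following.

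- For any set of universal first-order axioms, strictly-uniform synthesis is in 2-EXPSPACE if the axioms bound the size of matchings, and is $\Sigma^1_2$-complete if they do not (Theorem 1). The upper bound does not depend on the nesting depth of $R$, and it holds for full uniformity too.
- The upper bound for strict uniformity is reached by synchronous total preorders (Theorem 11). Without a clock, total preorders give an undecidable problem (Proposition 12).
- Maubert and Pinchinat ask whether fully-uniform synthesis extends to the linear-time $\mu$-calculus. Under universal axioms, it does exactly when matchings are bounded (Theorem 13). The closest positive result that we know, for the branching-time calculus, assumes recognizable relations [DMP14].

The algorithm starts from a fact used for finite graphs of bounded mim-width: when matchings are small, any union of neighbourhoods is a union of a few of them [BV13]. Bergougnoux, Dreier and Jaffke [BDJ23] give a model-checking algorithm on such graphs for an existential logic of neighbourhoods, and relate it to modal logic. The fact fails in infinite graphs, as an initial segment of a linear order need not have a greatest element. We restore it by adding limit points, encoded as infinite words that a tree automaton receives as advice. We then search for the advice as one searches for the strategy of a blind process [KV01]. Erased positions add a non-regular unboundedness condition, which we handle by a pumping argument in the spirit of [Boj04].

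Section 2 gives the definitions and the classification, and Section 3 illustrates it. The algorithm occupies Section 4, the lower bounds Section 5, and fix-points Section 6. Section 7 comments on the scope of the results.

## 2 Uniformity properties and frame conditions

### 2.1 Syntax and semantics

An *arena* $\mathcal G=(V,E,v_I,\ell)$ is a finite graph without dead ends, with an initial position $v_I$ and a labelling $\ell$ of positions by sets of propositions. Each position belongs to Player 1 or to Player 2. We do not require the players to alternate. The sets of finite and infinite paths from $v_I$ are $\mathit{Plays}_*$ and $\mathit{Plays}_\omega$.

A strategy $\sigma$ of Player 1 picks a successor after each finite play that ends in one of her positions. The infinite plays that follow it form $\mathit{Out}(\sigma)$. It has *finite memory* if a finite automaton computes it.

Given relations $\leadsto_1,\dots,\leadsto_m$ on $\mathit{Plays}_*$, formulas are

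$$\varphi ::= p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\bigcirc\varphi\mid\varphi\,\mathbf U\,\varphi\mid R_j\varphi .$$

They are evaluated at a *point* $(\pi,i)\in\mathit{Plays}_\omega\times\mathbb N$, relative to a universe $\Pi\subseteq\mathit{Plays}_\omega$. The temporal operators are those of LTL, and

$$\Pi,\pi,i\models R_j\varphi\quad\text{if}\quad\Pi,\pi',i'\models\varphi\ \text{ whenever }\pi'\in\Pi\text{ and }\pi[0,i]\leadsto_j\pi'[0,i'] .$$

We use $\mathbf F$ and $\mathbf G$ as usual, write $\langle R_j\rangle$ for $\neg R_j\neg$, and omit $j$ when one relation is under discussion.

**Definition 1 ([MP12]).** A strategy $\sigma$ is *strictly-uniform* for $\varphi$ if $\mathit{Out}(\sigma),\pi,0\models\varphi$ for all $\pi\in\mathit{Out}(\sigma)$. It is *fully-uniform* if $\mathit{Plays}_\omega,\pi,0\models\varphi$ for all $\pi\in\mathit{Out}(\sigma)$.

### 2.2 Clocked relations

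For words $x,y$, let $x\otimes y$ be the word of pairs of letters obtained by padding the shorter one on the right with $\#$. A relation is *synchronous* if a finite automaton accepts exactly the words $x\otimes y$ for related $x,y$. Synchronous relations are effectively closed under first-order definitions [BG00].

**Definition 2.** A *clock* is a nonempty set $\Omega\subseteq V$ of positions, called *ticks*. Let $h:V^*\to\Omega^*$ erase the other positions. The *time* of $u\in V^*$ is $\tau(u)=|h(u)|$. A relation $\leadsto$ on $\mathit{Plays}_*$ is *clocked* if there is a nondeterministic finite automaton that accepts $h(u)\otimes h(v)$ exactly when $u\leadsto v$.

A clocked relation is given by its clock and its automaton. Taking $\Omega=V$ yields the synchronous relations. Taking the observable positions as ticks yields the asynchronous equivalences of [MP12, Example 2]. Every clocked relation is recognized by a finite transducer, so it is regular in the sense of [MP12].

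### 2.3 Frame conditions

A *frame* is a set with $m$ binary relations. A *frame condition* is a class $\mathcal C$ of finite frames closed under isomorphism and induced subframes. An arbitrary frame *satisfies* $\mathcal C$ if all its finite induced subframes belong to $\mathcal C$. This is the same as satisfying a set of universal first-order sentences with equality, such as transitivity, totality or antisymmetry.

**Definition 3.** A *matching of size $n$* in a relation $\leadsto$ consists of $2n$ distinct elements $a_1,b_1,\dots,a_n,b_n$ such that $a_i\leadsto b_j$ iff $i=j$. A frame condition *bounds matchings* if, for some $k$, no relation of any of its frames has a matching of size greater than $k$.

Only the pairs from an $a_i$ to a $b_j$ are constrained.

An instance of the problem $\mathrm{SUS}(\mathcal C)$ consists of an arena, $m$ relations with a common clock, and a formula. It is promised that $(\mathit{Plays}_*,\leadsto_1,\dots,\leadsto_m)$ satisfies $\mathcal C$. The question is whether Player 1 has a strictly-uniform strategy. All our reductions respect the promise.

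**Theorem 1.** *Let $\mathcal C$ be a frame condition.*

1. *If $\mathcal C$ bounds matchings, then $\mathrm{SUS}(\mathcal C)$ is in 2-EXPSPACE.*
2. *Otherwise $\mathrm{SUS}(\mathcal C)$ is $\Sigma^1_2$-complete, already for synchronous relations and formulas without nested modalities $R_j$.*

*Given finitely many universal sentences that define $\mathcal C$, one can decide which case holds.*

## 3 Relations from the literature

Several familiar kinds of relations fall on the decidable side.

**Proposition 2.** *Matchings have size at most $k$ in a preorder whose antichains have size at most $k$, and hence at most $1$ in a total preorder. They have size at most $2$ in the complement of an equivalence, and at most $k$ in a union of $k$ products $L\times L'$.*

**Proof.** In a preorder the $b_i$ form an antichain, because $b_i\leadsto b_j$ implies $a_i\leadsto b_j$. In the complement of an equivalence $\sim$, a matching of size $3$ would give $a_2\sim b_3\sim a_1\sim b_2$, whereas $a_2\not\sim b_2$. A product that contains $(a_i,b_i)$ and $(a_j,b_j)$ contains $(a_i,b_j)$. ∎

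### 3.1 Knowledge

Recognizable relations are finite unions of products, so Theorem 1 covers them. An equivalence has large matchings as soon as it has many classes with at least two elements. Among equivalences, the criterion therefore offers little beyond finite index. The new decidable cases come from relations of other kinds.

### 3.2 Plausibility and belief

Read $u\leadsto v$ as "$v$ is at least as plausible as $u$". In diagnosis, for instance, one prefers explanations with fewer faults. With faults as ticks, this is the clocked total preorder $\tau(v)\le\tau(u)$. If $R_0$ is the modality of the full relation, then belief in $q$ conditional on $p$ has the standard definition [Bou94]

$$R_0\neg p\ \vee\ \langle R_0\rangle\big(p\wedge R(p\to q)\big).$$

Under strict uniformity, this is the belief of an agent who knows the strategy and ranks its outcomes.

### 3.3 Threshold strategies

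Let $u\leadsto v$ mean that $v$ is at least as alarming as $u$, and let $p$ mark the positions where a controller may stop a plant. The formula

$$\mathbf G\big((p\wedge\bigcirc\mathit{stop})\to R(p\to\bigcirc\mathit{stop})\big)$$

requires the decision to be governed by a threshold in the order. The threshold is not given: finding it is part of the synthesis.

### 3.4 Synchronization

Relate two plays when their lengths differ. Then $\mathbf Fp\wedge\mathbf G(p\to R\neg p)$ says that every outcome visits $p$ exactly once, and that all do so at the same moment. This is a form of uniform inevitability, which tree automata cannot express [Eme87].

## 4 Automated synthesis of strictly-uniform strategies

The first item of Theorem 1 follows from a more precise statement.

**Theorem 3.** *Suppose given an arena, a formula, a number $k\geq 1$ in unary, and relations with a common clock that have no matching of size greater than $k$. The existence of a strictly-uniform strategy is decidable in doubly exponential space, and so is the existence of a fully-uniform one. If the clock is $V$ and such a strategy exists, one with finite memory can be computed.*

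For strict uniformity, the last claim needs its hypothesis on the clock.

**Example 1.** Player 2 may loop in the initial position or move to $p$. In $p$, Player 1 may loop or move to $e$, which leads to a sink. The ticks are $p$ and $e$, and $u\leadsto v$ iff $\tau(u)\le\tau(v)$. The formula $\mathbf{FG}\neg p\wedge\mathbf G\langle R\rangle p$ asks that every stay in $p$ be finite and that these stays have unbounded length. Player 1 succeeds by staying as long as Player 2 waited. With finite memory, a long enough stay would last forever.

To prove Theorem 3, we represent the value of each modal subformula by a tuple of infinite words (Sections 4.1 and 4.2). We then show how to search for such words (Section 4.3) and assemble the algorithm (Section 4.4).

We use the following published results.

- A two-way alternating parity tree automaton with $n$ states has an equivalent nondeterministic parity automaton with $2^{\mathrm{poly}(n)}$ states and $\mathrm{poly}(n)$ priorities [Var98].
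- Two-way alternating parity automata on infinite words define effectively $\omega$-regular languages [Var98], and their emptiness problem is in PSPACE [Ser06].
- A CTL\* formula has an equivalent alternating parity tree automaton of exponential size [KVW00].
- MSO formulas on trees translate effectively into tree automata. If such a formula has a solution on a regular labelled tree, then a solution made of regular sets can be computed (Rabin's basis theorem) [Rab72].

### 4.1 Removing loops

Fix one of the relations, $\leadsto$, and put $K=3k$. For $x,y\in\Omega^*$, write $x\lhd y$ if there are *distinct* plays $u\leadsto v$ with $h(u)=x$ and $h(v)=y$. Since $\leadsto$ depends only on images under $h$,

$$u\leadsto v\quad\text{iff}\quad h(u)\lhd h(v)\ \text{ or }\ (u=v\text{ and }u\leadsto u).\tag{1}$$

**Lemma 4.** *The relation $\lhd$ is synchronous, with an automaton of polynomial size. There are no words $x_i,y_i$ $(1\le i\le K+1)$, distinct or not, such that $x_i\lhd y_j$ iff $i=j$.*

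**Proof.** We have $x\lhd y$ iff both words lie in $h(\mathit{Plays}_*)$, the given automaton accepts $x\otimes y$, and either $x\ne y$ or $x$ is the image of two plays. A word of $h(\mathit{Plays}_*)$ is the image of two plays iff one of the gaps before, between or after its letters can be filled by two different tick-free paths. This depends only on the letters next to the gap. So each condition has an automaton of polynomial size.

Suppose that words $x_i,y_i$ as in the statement exist, and choose plays $u_i\ne v_i$ witnessing $x_i\lhd y_i$. The $x_i$ are pairwise distinct, hence so are the $u_i$. The same holds for the $v_i$. Join $i$ and $j$ when $u_i=v_j$ or $u_j=v_i$. This graph has $3k+1$ vertices and degree at most $2$, so it has an independent set of size $k+1$. The plays indexed by this set are all distinct, and $u_i\leadsto v_j$ with $i\ne j$ would imply $x_i\lhd y_j$. They form a matching of size $k+1$, a contradiction. ∎

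### 4.2 Thresholds

Let $\mathcal B$ be the automaton for $\lhd$, with states $Q$ and accepting states $Q_F$. For $Z\subseteq\Omega^*$, put

$$\mathit{Pre}(Z)=\{x\mid x\lhd y\text{ for some }y\in Z\}.$$

Let $\Gamma=(\Omega\cup\{\#\})\times2^Q$. The *code* of $y\in\Omega^*$ is the word $\mathit{code}(y)=(c_0,D_0)(c_1,D_1)\cdots\in\Gamma^\omega$, where $c_0c_1\cdots=y\#^\omega$, where $D_t=Q_F$ for $t\ge|y|$, and where

$$D_t=\{q\mid q\text{ has a transition on }(\#,c_t)\text{ into }D_{t+1}\}\qquad\text{for }t<|y|.\tag{2}$$

For an arbitrary $\alpha=(c_0,D_0)(c_1,D_1)\cdots\in\Gamma^\omega$, let $N(\alpha)$ be the set of words $x_0\cdots x_{n-1}\in\Omega^*$ such that $\mathcal B$ has a run on $(x_0,c_0)\cdots(x_{n-1},c_{n-1})$ from an initial state to a state of $D_n$.

By construction, $N(\mathit{code}(y))=\mathit{Pre}(\{y\})$. The word $\bot=(\#,\emptyset)^\omega$ has $N(\bot)=\emptyset$. Moreover, whether $x\in N(\alpha)$ depends only on the first $|x|+1$ letters of $\alpha$. This continuity is the purpose of the sets $D_t$. For a tuple $\bar\alpha$, we put $N(\bar\alpha)=\bigcup_iN(\alpha_i)$.

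**Definition 4.** A *threshold* for $Z\subseteq\Omega^*$ is a tuple $\bar\alpha\in(\Gamma^\omega)^K$ such that:

- **(T1)** every finite prefix of every $\alpha_i$ is a prefix of $\bot$ or of the code of a word of $Z$;
- **(T2)** $\mathit{Pre}(Z)\subseteq N(\bar\alpha)$.

**Proposition 5.** *Every $Z\subseteq\Omega^*$ has a threshold, and every threshold for $Z$ satisfies $N(\bar\alpha)=\mathit{Pre}(Z)$.*

**Proof.** By continuity, (T1) implies $N(\bar\alpha)\subseteq\mathit{Pre}(Z)$. This gives the second claim.

For the first, let $Z_n$ consist of the words of $Z$ of length at most $n$. Take a minimal $Z'_n\subseteq Z_n$ with $\mathit{Pre}(Z'_n)=\mathit{Pre}(Z_n)$. By minimality, for each $y\in Z'_n$ there is an $x\lhd y$ that is related to no other element of $Z'_n$. Hence $|Z'_n|\le K$ by Lemma 4.

List the codes of the words of $Z'_n$ and pad the list with $\bot$, to get a $K$-tuple $\bar\alpha^n$. By compactness, a subsequence converges to some $\bar\alpha$, which satisfies (T1). Any $x\in\mathit{Pre}(Z)$ lies in $N(\bar\alpha^n)$ for all large $n$, and so in $N(\bar\alpha)$ by continuity. ∎

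From now on, tree automata run on the full tree $V^*$, whose nodes need not be plays, and can test the last letter of the current node. A node counts as being below itself. An infinite word $\beta$ is given *as advice* when each node $u$ carries the letter $\beta(\tau(u))$. A set of nodes is *unbounded* if its elements have unbounded times.

With $\bar\alpha$ as advice, an automaton descending to $u$ can determine whether $h(u)\in N(\bar\alpha)$. It runs $K$ subset constructions of $\mathcal B$, one step at each tick.

**Lemma 6.** *There is a two-way alternating parity automaton with exponentially many states that reads an advice $\bar\alpha$, a set $X$ of plays, and sets of nodes $M_1,\dots,M_K$, and has the following property. The tuple $\bar\alpha$ is a threshold for $h(X)$ iff the automaton accepts for some unbounded $M_1,\dots,M_K$.*

**Proof.** Condition (T2) fails iff there are $v\in X$ and $x\notin N(\bar\alpha)$ with $x\lhd h(v)$. A nondeterministic walk can detect this. It descends to some $v\in X$, and continues along ticks if $x$ is longer than $h(v)$. At each tick it guesses one letter of $x$, or $\#$. It simulates one run of $\mathcal B$ on $x\otimes h(v)$, together with the $K$ subset constructions that test $x\in N(\bar\alpha)$. The dual of this walk checks (T2) with $2^{O(K|Q|)}$ states.

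Say that a node $u$ *supports* $\alpha_i$ if the first $\tau(u)$ letters of $\alpha_i$ are those of $\bot$, or those of $\mathit{code}(h(v))$ for some $v\in X$ comparable with $u$ in the prefix order. Every node is comparable with nodes of every time. So (T1) holds iff each $\alpha_i$ has an unbounded set of supporting nodes.

It remains to check that all nodes of $M_i$ support $\alpha_i$. The case of $\bot$ is immediate. The other case is tested by a nondeterministic word automaton with $2^{O(|Q|)}$ states that reads a finite branch from the root through $u$ and $v$. It guesses the sets $D_t$ of $\mathit{code}(h(v))$, verifies (2) and the value $Q_F$ at $v$, and compares the code with $\alpha_i$ until it reaches $u$. At each $u\in M_i$, the tree automaton guesses the state of such a run. It verifies the first part of the run upwards, and the second part along a finite path downwards. ∎

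### 4.3 Searching for the advice

**Proposition 7.** *Let $\mathcal A$ be a two-way alternating parity tree automaton with $n$ states. Suppose that it reads an advice $\beta\in\Lambda^\omega$ and a labelling $\lambda:V^*\to\Theta$, and that $\lambda$ specifies, among other things, sets of nodes $M_1,\dots,M_r$. Let $L$ be the set of $\beta$ for which some $\lambda$ is accepted and makes every $M_i$ unbounded.*

*Then $L$ is effectively $\omega$-regular, and its emptiness is decidable in space $2^{\mathrm{poly}(n,r,|V|,\log|\Lambda|,\log|\Theta|)}$. If $\Omega=V$ and $L\neq\emptyset$, a solution with $\lambda$ regular can be computed.*

Convert $\mathcal A$ into a nondeterministic parity automaton $\mathcal N$ that reads only the advice, and guesses $\lambda(u)$ as part of its state at $u$. A run of $\mathcal N$ thus determines the sets $M_i$.

Fix $\beta$. The *configuration* of a run at $u$ is the pair $(q,\tau(u))$, where $q$ is the state at $u$. The advice below $u$ depends only on $\tau(u)$, so it makes sense to speak of runs from a configuration. A configuration is *live* if there is an accepting run from it. It is *$i$-rich* if, for every $t$, some accepting run from it has a node of $M_i$ of time at least $t$.

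**Lemma 8.** *We have $\beta\in L$ iff $\mathcal N$ has an accepting run in which, for each $i$, one of the following holds:*

- **(a)** *some branch has infinitely many ticks, and each of its nodes has a node of $M_i$ below it;*
- **(b)** *infinitely many pairwise incomparable nodes have $i$-rich configurations.*

**Proof.** Take an accepting run in which $M_i$ is unbounded. Since the tree is finitely branching, there is a branch such that $M_i$ is unbounded below each of its nodes. If this branch has infinitely many ticks, (a) holds.

Otherwise time is bounded on the branch. Call *side nodes* the children of its nodes that lie off it. They carry finitely many configurations. Descend the branch past all side nodes whose configuration occurs at only finitely many side nodes. Below this point $M_i$ is still unbounded. So there is one configuration such that $M_i$ is unbounded in the union of the subtrees of the remaining side nodes carrying it. This configuration is $i$-rich and occurs at infinitely many side nodes, which gives (b).

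Conversely, take a run as in the statement and fix one case for each $i$. In case (a), let $\pi_i$ be the given branch. In case (b), let $\pi_i$ be a branch each node of which has infinitely many nodes of the given antichain below it.

Enumerate the pairs $(i,t)$ with $t\in\mathbb N$. For each pair in turn, take a node $w$ of $\pi_i$ longer than all nodes picked so far, and pick a node below $w$ as follows.

- In case (a), choose $w$ of time at least $t$, and pick a node of $M_i$.
- In case (b), pick a node of the antichain that lies on none of $\pi_1,\dots,\pi_r$, and call it a *graft point*. This is possible because an antichain meets each branch at most once.

A graft point is not a prefix of an earlier picked node, since it is longer. It is not a prefix of a later one either, since it would then be a prefix of the corresponding $w$ and lie on some $\pi_j$.

At the graft point for $(i,t)$, replace the run by an accepting run from the same configuration that meets $M_i$ at time at least $t$. These replacements affect disjoint subtrees and spare the nodes picked in case (a). Each branch of the new run is either unchanged or ends inside one graft. So the new run is accepting, and all the $M_i$ are unbounded in it. ∎

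**Proof of Proposition 7.** We check the condition of Lemma 8 with an alternating parity automaton on the word $\beta$, whose head stays in place or moves right.

*Liveness.* The automaton plays the acceptance game of $\mathcal N$, with its head on the current time. The existential player picks a transition, and the universal player picks a direction. The head advances iff that direction is a tick.

*Richness.* Consider the following graph on live configurations. There is an edge from $c$ to $c'$ if some transition available at $c$ has only live targets and $c'$ is one of them. Every finite path in this graph extends to an accepting run. Hence $c$ is $i$-rich iff it can reach configurations marked $M_i$ at unbounded times.

This holds iff there is an infinite path from $c$, of unbounded time, each vertex of which can reach a configuration marked $M_i$. Such a path suffices because time never decreases. To find one, take a spanning tree of the part reachable from $c$, keep only the ancestors of marked configurations, and apply König's lemma. The resulting path has distinct vertices, so its time is unbounded.

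The word automaton guesses this path with its transitions, under a Büchi condition on ticks. It launches liveness tests on the targets. At each step it also launches a search, by moves of the same kind, for a marked configuration.

*The whole condition.* Let a tree automaton guess sets of nodes $Z_i$, and check for each $i$ that (a) holds or that $Z_i$ contains an infinite antichain. The latter means that, along some branch, infinitely many side nodes have a node of $Z_i$ below them. For one $i$, a nondeterministic Büchi automaton with a constant number of states does this by guessing the branch and the finite paths that leave it.

The product of these $r$ automata with $\mathcal N$ is a parity automaton whose number of states is polynomial in that of $\mathcal N$ and in $2^r$. The word automaton plays its acceptance game, and launches the $i$-richness test at each node of $Z_i$. Its size is $2^{\mathrm{poly}(n,r,|V|,\log|\Lambda|,\log|\Theta|)}$, which proves the first two claims.

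If $\Omega=V$, then "unbounded" means "infinite", which is expressible in MSO. Choose an ultimately periodic $\beta\in L$ and apply Rabin's basis theorem. ∎

### 4.4 $R$-elimination

We now prove Theorem 3. Write $\varphi$ using the modalities $\langle R_j\rangle$, and list its modal subformulas as $\langle R_{j_s}\rangle\psi_s$ for $s=1,\dots,l$. Introduce a proposition $Y_s$ for each. For a formula $\psi$, let $\widehat\psi$ be the LTL formula obtained by replacing its outermost modal subformulas by their propositions.

We look for an advice made of $K$-tuples $\bar\alpha_1,\dots,\bar\alpha_l$, and for sets of plays $S$, $X_s$, $Y_s$, subject to five conditions. In the last two, $N$ and thresholds refer to the relation $\leadsto_{j_s}$.

1. $S$ is the set of finite plays that follow some strategy. That is, it contains $v_I$, is closed under nonempty prefixes, keeps one move at positions of Player 1, and keeps all moves at positions of Player 2.
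2. Every branch of $S$ satisfies $\widehat\varphi$.
3. $X_s$ is the set of $u\in S$ such that some branch of $S$ through $u$ satisfies $\widehat\psi_s$ at $u$.
4. A play $u$ is in $Y_s$ iff $h(u)\in N(\bar\alpha_s)$, or $u\in X_s$ and $u\leadsto_{j_s}u$.
5. $\bar\alpha_s$ is a threshold for $h(X_s)$.

By (1) and Proposition 5, conditions 4 and 5 imply

$$Y_s=\{u\mid u\leadsto_{j_s}v\text{ for some }v\in X_s\}.\tag{3}$$

With condition 3, an induction on subformulas shows that $Y_s$ is the value of $\langle R_{j_s}\rangle\psi_s$ when the universe is the set of branches of $S$. Condition 2 then says that the strategy is strictly-uniform. Conversely, a strictly-uniform strategy determines $S$, $X_s$ and $Y_s$, and Proposition 5 provides the advice.

Conditions 1 to 3 are expressed by a CTL\* formula of polynomial size. Condition 4 is checked by subset constructions. Condition 5 is handled by Lemma 6, with $lK$ sets required to be unbounded. The conjunction is a two-way alternating automaton with exponentially many states, over alphabets of exponential size. Proposition 7 therefore decides the existence of a solution in doubly exponential space. When $\Omega=V$, it yields a regular $S$, and thus a strategy with finite memory.

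For full uniformity, replace $S$ by $\mathit{Plays}_*$ in condition 3. ∎

All the thresholds are guessed at once. This is why nested modalities do not cause a tower of exponentials.

## 5 Lower bounds

### 5.1 Unbounded matchings

**Theorem 9.** *If $\mathcal C$ does not bound matchings, then $\mathrm{SUS}(\mathcal C)$ is $\Sigma^1_2$-complete. Hardness holds for synchronous relations and formulas without nested modalities $R_j$.*

We may assume that matchings are unbounded in the first relation, whose modality we write $R$. We first show that $\mathcal C$ leaves room for any synchronous injection.

**Lemma 10.** *Let $B$ be a regular set of finite plays of an arena, and let $f$ be a synchronous partial injection from $\mathit{Plays}_*\setminus B$ to $B$. One can compute synchronous relations on $\mathit{Plays}_*$ that satisfy $\mathcal C$ and such that, for $u\notin B$ and $v\in B$, we have $u\leadsto_1v$ iff $f(u)=v$.*

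**Proof.** In a matching, colour each pair of indices $i<j$ by the frame induced on the quadruple $(a_i,b_i,a_j,b_j)$. There are finitely many colours. By Ramsey's theorem, there is a colour $P$ such that $\mathcal C$ contains matchings of every size in which all pairs have colour $P$.

For a linear order $I$, let $P(I)$ be the frame on $\{a,b\}\times I$ in which any two indices induce $P$. Each of its finite subframes embeds in one of these matchings, so $P(I)$ satisfies $\mathcal C$.

Take for $I$ the set $\mathit{Plays}_*$ in length-lexicographic order. Map a play $u$ to $(b,u)$ if $u\in B$, to $(a,f(u))$ if $f(u)$ is defined, and to $(a,u)$ otherwise. This map is injective, so the relations pulled back from $P(I)$ satisfy $\mathcal C$. They are first-order definable from $B$, $f$ and the order, and hence synchronous. The last claim holds because $(a,i)\leadsto_1(b,j)$ iff $i=j$. ∎

The proof shows that $\mathcal C$ fails to bound matchings iff, for some colour $P$ of a matching in one of the relations, all the frames $P(\{1,\dots,n\})$ exist and belong to $\mathcal C$. For universal axioms with at most $q$ variables, it suffices to test $n=\max(q,3)$. This establishes the last sentence of Theorem 1.

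**An arena for sets of words.** Let $f_1,\dots,f_d$ be synchronous partial injections on $\Sigma^*$. The positions are $v_I$, the letters of $\Sigma$, *ports* $b_0,\dots,b_d,a_1,\dots,a_d$, and two sinks $\mathit{yes}$ and $\mathit{no}$. Each is labelled by its name.

From $v_I$ or a letter, Player 2 moves to any letter or to $b_0$. The play then visits the ports in the order listed, and at $a_d$ Player 1 chooses a sink. A strategy is therefore a set $W\subseteq\Sigma^*$, consisting of the words to which she answers $\mathit{yes}$.

Write $[x,c]$ for the play that spells $x$ and ends in port $c$. Let $b=b_0\vee\dots\vee b_d$, and let $B$ be the set of plays ending in these ports. Apply Lemma 10 to

$$f(v_Ix)=[x,b_0],\qquad f([x,a_s])=[f_s(x),b_s],$$

and define

$$J\psi=\langle R\rangle(b\wedge\psi),\qquad \mathit{Go}_s\,\psi=\mathbf F(a_s\wedge J\psi).$$

At the play $v_Ix$, the formula $J\,\mathbf F\mathit{yes}$ says that $x\in W$. At a play $[x,b_j]$, the formula $\mathit{Go}_s\,\psi$ says that $f_s(x)$ is defined and that $\psi$ holds at $[f_s(x),b_s]$.

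**Proof of Theorem 9.** For membership, guess the sets $S,X_s,Y_s$ of Section 4.4 and a run of a nondeterministic parity automaton for conditions 1 to 3. Equation (3) is arithmetical, and acceptance of the run is $\Pi^1_1$.

For hardness we use the normal form of $\Sigma^1_2$ sets [Rog67]. For each such set $A\subseteq\mathbb N$, there are uniformly computable trees $T_e\subseteq\bigcup_l\{0,1\}^l\times\mathbb N^l$ such that $e\in A$ iff, for some $\xi\in\{0,1\}^\omega$, the tree

$$T_e(\xi)=\{\bar n\mid(z,\bar n)\in T_e\text{ for a prefix }z\text{ of }\xi\}$$

has no infinite branch. We encode $\bar n=(n_1,\dots,n_l)$ by $0^{n_1}1\cdots0^{n_l}1$.

Given $e$, build a nondeterministic Turing machine that, from a configuration $q_0z$, can reach a final configuration $q_fy$ exactly when $y$ encodes some $\bar n$ with $(z,\bar n)\in T_e$. It never re-enters $q_0$.

Split each instruction according to the letters, or ends of the word, next to the state symbol. The moves then become finitely many synchronous partial injections $f_3,\dots,f_{d-1}$ on configurations. Add $f_d(q_fy)=y$, $f_1(x)=x0$ and $f_2(x)=x1$. Let $\varphi$ be the conjunction of

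$$\begin{aligned}
&\bigcirc(q_0\wedge\bigcirc b_0)\to\mathbf F\mathit{yes},\\
&\bigcirc q_0\to\mathbf G\big((b_0\wedge\mathbf F\mathit{yes})\to(\mathit{Go}_1\mathbf F\mathit{yes}\vee\mathit{Go}_2\mathbf F\mathit{yes})\big),\\
&\mathbf G\big((b_0\wedge\mathbf F\mathit{yes})\to\textstyle\bigwedge_{s\ge3}\neg\mathit{Go}_s\mathbf F\mathit{no}\big),\\
&\bigcirc\mathbf G(0\vee1)\to\mathbf{FG}\,\neg J\,\mathbf F\mathit{yes}.
\end{aligned}$$

The first two conjuncts say that $q_0\in W$, and that every word of $W$ starting with $q_0$ has an extension by one bit in $W$. The third says that $W$ is closed under $f_3,\dots,f_d$. The fourth says that no infinite binary word has infinitely many prefixes in $W$.

If $W$ satisfies them, there is a $\xi$ with $q_0z\in W$ for all prefixes $z$ of $\xi$. Then $W$ contains the encodings of all nodes of $T_e(\xi)$, so this tree has no infinite branch.

Conversely, suppose that $T_e(\xi)$ has no infinite branch. Let $W$ be the closure of $\{q_0z\mid z\text{ a prefix of }\xi\}$ under $f_3,\dots,f_d$. It contains no other word starting with $q_0$, and its binary words are exactly the encodings of nodes of $T_e(\xi)$. So it satisfies all four conjuncts. ∎

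Theorem 1 is now proved.

### 5.2 Total preorders

**Theorem 11.** *For clocked total preorders, the existence of a strictly-uniform strategy is 2-EXPSPACE-complete. Hardness holds for one synchronous total preorder and formulas without nested $R$.*

**Proof.** The upper bound follows from Theorem 3 and Proposition 2.

For the lower bound, we are given tiles with horizontal and vertical constraints, a corner tile, and $n$ in unary. We ask whether the strip of width $2^{2^n}$ and infinite height can be tiled. This problem is 2-EXPSPACE-hard by the usual encoding of configurations as rows [vEB97]. We use two-level counters, as in [VS85].

*The arena.* Player 1 spells an infinite binary word, divided into *blocks* of a fixed polynomial length. A block holds an $n$-bit index, an address bit, a carry bit and a tile. At the start of each block, Player 2 may place a mark $\mathsf x$, then Player 1 a mark $\mathsf y$, then Player 2 a mark $\mathsf z$. Each mark can be used at most once. The arena has polynomial size, and we arrange that bits are spelled at the same depths in all plays. A proposition $p$ holds just before each bit.

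*The preorder.* Let $w(u)$ be the word spelled in $u$, and let the *rank* of $u$ be the number with binary expansion $0.w(u)1$. Put $u\leadsto v$ if the rank of $v$ is at most that of $u$. This total preorder has a synchronous automaton of polynomial size. We claim that a strategy is strictly-uniform for

$$\mathbf G\big((p\wedge\bigcirc1)\to R(p\to\bigcirc1)\big)\tag{4}$$

iff all its outcomes spell the same infinite word.

If (4) holds, two plays that follow the strategy, end in $p$ and have spelled the same word are related both ways. They therefore continue with the same bit, and induction gives one direction. Conversely, suppose that all outcomes spell $\xi$, and that $w1$ and $w'0$ are prefixes of $\xi$. Then either $w'$ extends $w1$ or $w$ extends $w'0$. In both cases $0.w1<0.w'1$, so (4) holds.

*The tiling.* We conjoin (4) with an LTL formula stating the following.

1. Indices count cyclically from $0$ to $2^n-1$. Each cycle is a *cell*. A cell has a single tile, and its address bits form its *address*, least significant bit first. Its first carry is $1$, and each later carry is the conjunction of the previous carry and address bit. A cell *ends a row* if its last carry and last address bit are both $1$. The first cell has address $0$ and the corner tile, and consecutive cells of a row are horizontally compatible.
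2. If $\mathsf z$ marks a block outside the first cell, then its address bit is the exclusive or of the address bit and carry of the block with the same index in the previous cell.
3. If $\mathsf x$ marks the start of a cell, then $\mathsf y$ marks the start of a cell in the next row, and the two tiles are vertically compatible. If moreover $\mathsf z$ marks a block of the second cell, then its address bit equals that of the block with the same index in the first.

This formula has polynomial size. Each comparison is evaluated at the earlier block. There, "same index as the block marked $\mathsf z$" reads $\bigwedge_j(\iota_j\leftrightarrow\mathbf F(\mathsf z\wedge\iota_j))$, where $\iota_j$ tests the $j$-th bit of the index of the current block. "In the next cell" and "in the next row" each take two nested $\mathbf U$.

Given a tiling, Player 1 spells it and answers $\mathsf x$ by marking the cell with the same address in the next row.

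Conversely, take a strictly-uniform strategy. By (4), the word it spells does not depend on the marks. Since $\mathsf z$ may be placed anywhere, addresses count modulo $2^{2^n}$. Since Player 2 may keep $\mathsf z$ until $\mathsf y$ is placed, the cells marked $\mathsf x$ and $\mathsf y$ then have the same address. So the word describes a tiling. ∎

The clock cannot be dispensed with.

**Proposition 12.** *The existence of a strictly-uniform strategy is undecidable for total preorders given by finite transducers.*

**Proof.** Let morphisms $g_1,g_2$ form an instance of Post's correspondence problem. Player 1 spells a nonempty word $x$ and stops. Player 2 then moves to $e_1$ or $e_2$, and the play enters a sink.

The *key* of a finite play is $g_i(x)$ if the play ends in $e_i$, and the empty word otherwise. Compare plays by the lexicographic order of their keys. This total preorder is a composition of three relations recognized by transducers, so a transducer recognizes it [EM65].

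A strategy is strictly-uniform for

$$\mathbf F(e_1\vee e_2)\wedge\mathbf G(e_1\to\langle R\rangle e_2)\wedge\mathbf G(e_2\to\langle R\rangle e_1)$$

iff it spells a finite word $x$ with $g_1(x)=g_2(x)$. ∎

## 6 Fully-uniform strategies and fix-points

Extend the language to

$$\varphi::=p\mid\neg p\mid Z\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\bigcirc\varphi\mid R_j\varphi\mid\langle R_j\rangle\varphi\mid\mu Z.\varphi\mid\nu Z.\varphi .$$

The universe is now $\mathit{Plays}_\omega$. Under a valuation $\eta$ of its variables, a formula denotes a set of points $\|\varphi\|_\eta$. Fix-points may alternate, and their variables may occur under the modalities.

**Theorem 13.** *For closed formulas of this language, and relations with a common clock that satisfy $\mathcal C$, the existence of a fully-uniform strategy is decidable iff $\mathcal C$ bounds matchings. In that case the plays that satisfy a formula form an effectively $\omega$-regular set, and finite memory suffices.*

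The idea is that a fix-point is determined by finitely many thresholds, so that its minimality can be stated by quantifying over infinite words. We need this argument twice, so we state it abstractly.

Fix a set $\mathcal M$ of modalities $\Diamond$, together with their duals $\Box$. Fix also a set of *names*, possibly of several sorts, each denoting a set of finite plays. Variables ranging over names may be used as propositions. A *term* is a formula with no modality from $\mathcal M$ and no free fix-point variable. Terms are closed under negation, by duality.

Assume a class of *definable* predicates on names, effectively closed under Boolean operations and quantification, for which the following hold effectively.

- **(H1)** For terms $\theta,\theta'$, the predicate $\|\theta\|\subseteq\|\theta'\|$ is definable.
- **(H2)** For each $\Diamond\in\mathcal M$ and each set of points $U$, the set $\Diamond U$ has a name. For each term $\theta$ there is a definable predicate that, for any values of the variables of $\theta$, holds of at least one name, and only of names of $\Diamond\|\theta\|$.

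Let $\varphi^\flat$ result from $\varphi$ by replacing each outermost occurrence of a subformula $\Diamond\psi$ or $\Box\psi$, with its modality in $\mathcal M$, by $x$ or $\neg x$ respectively. Here $x$ is a fresh name variable.

**Lemma 14.** *If $\varphi$ has no free fix-point variable, then the predicate $\|\varphi\|=\|\varphi^\flat\|$ is effectively definable. For any values of the name variables of $\varphi$, it holds for some values of the fresh ones.*

**Proof.** *Existence.* We show by induction on $\psi$ that there are sets $\bar Y(\eta)$, one for each replaced occurrence, with three properties. They are monotone in $\eta$. Each has the form $\Diamond U$ or $\Box U$, according to its occurrence. Finally $\|\psi\|_\eta=\|\psi^\flat\|_{\eta,\bar Y(\eta)}$, where the sets are put in place of the occurrences. By (H2), such sets can be named.

If $\psi$ starts with a modality of $\mathcal M$, take its own value. The only other case that needs an argument is a fix-point, say $\psi=\mu Z.\chi$. Let $U=\|\psi\|_\eta$, and put $\bar Y(\eta)=\bar Y_\chi(\eta[U/Z])$, which is monotone in $\eta$. Let $U'=\|\mu Z.\chi^\flat\|_{\eta,\bar Y(\eta)}$.

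With these sets in place, $U$ is a fix-point of $\chi^\flat$, so $U'\subseteq U$. Hence $\bar Y_\chi(\eta[U'/Z])\subseteq\bar Y(\eta)$, and

$$\|\chi\|_{\eta[U'/Z]}\ \subseteq\ \|\chi^\flat\|_{\eta[U'/Z],\,\bar Y(\eta)}\ =\ U'.$$

So $U\subseteq U'$. The case of $\nu$ is dual.

*Definability.* Write $\psi[\bar\theta]$ for $\psi$ with terms $\bar\theta$ substituted for its free fix-point variables. We show by induction on $\psi$ that $\|\psi[\bar\theta]\|=\|\theta'\|$ is definable for all terms $\bar\theta,\theta'$. Atoms are covered by (H1).

Suppose that the main operator of $\psi$ is not a fix-point. For each immediate subformula $\chi$, quantify existentially over names such that $\|\chi[\bar\theta]\|=\|\chi^\flat[\bar\theta]\|$. This condition is definable by induction, and satisfiable by the first part. It remains to apply the operator to terms and compare the result with $\theta'$. For this use (H1), preceded by (H2) if the operator is in $\mathcal M$. For a box, (H2) is applied to the negated term.

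Suppose that $\psi=\mu Z.\chi$, and let $\kappa(\bar x)$ be the term $\psi^\flat[\bar\theta]$. By induction, the predicate

$$\mathit{Fix}(\bar x):\qquad\|\chi[\bar\theta,\kappa(\bar x)]\|=\|\kappa(\bar x)\|$$

is definable. By the first part, the least fix-point is among the sets $\|\kappa(\bar x)\|$. Hence $\|\psi[\bar\theta]\|=\|\theta'\|$ iff

$$\exists\bar x\,\Big(\mathit{Fix}(\bar x)\ \wedge\ \|\kappa(\bar x)\|=\|\theta'\|\ \wedge\ \forall\bar x'\,\big(\mathit{Fix}(\bar x')\to\|\kappa(\bar x)\|\subseteq\|\kappa(\bar x')\|\big)\Big).$$

For $\nu$, reverse the inclusion. ∎

**Proof of Theorem 13.** Suppose that $\mathcal C$ bounds matchings. Let $\mathbf E$ be the diamond of the identity relation, and let $\Diamond_j$ be the diamond of the relation $h(u)\lhd_jh(v)$. By (1), we may rewrite $\langle R_j\rangle\psi$ as

$$\Diamond_j\psi\vee(\mathit{loop}_j\wedge\mathbf E\psi),$$

and $R_j\psi$ dually. Here $\mathit{loop}_j$ is the regular set of plays $u$ with $u\leadsto_ju$.

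First apply Lemma 14 to formulas without $\Diamond_j$ or its dual, with $\mathcal M$ consisting of $\mathbf E$ and its dual. Names are arbitrary sets of finite plays, and definable means MSO-definable in the tree $V^*$. Terms are formulas of the ordinary linear-time $\mu$-calculus, which MSO can evaluate along a branch, so (H1) and (H2) hold. Consequently, inclusion between two formulas that use only $\mathbf E$ and its dual as relational modalities is MSO-definable from their propositions. So is the set $X_\theta$ of finite plays at which such a formula $\theta$ holds for some continuation.

Now apply Lemma 14 with $\mathcal M$ consisting of the $\Diamond_j$ and their duals. A name of sort $j$ is a $K$-tuple $\bar\alpha$, and it denotes the plays $u$ with $h(u)\in N(\bar\alpha)$. Definable means $\omega$-regular. The set denoted by a name is MSO-definable when the name is given as advice. So (H1) follows from the previous paragraph and Proposition 7. For (H2), take the predicate "$\bar\alpha$ is a threshold for $h(X_\theta)$", and use Proposition 5, Lemma 6 and Proposition 7.

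The names for which $\|\varphi\|=\|\varphi^\flat\|$ thus form a nonempty, effectively $\omega$-regular set. Choose an ultimately periodic element. The sets of plays that it denotes are regular, so $\varphi$ is equivalent to a formula with regular propositions and no relational modality other than $\mathbf E$ and its dual.

The first application of the lemma, together with Rabin's basis theorem, replaces these modalities by regular propositions as well. What remains defines an $\omega$-regular set of plays. The fully-uniform strategies are the winning strategies for this objective. Their existence is decidable and finite memory suffices, by [BL69].

Suppose now that $\mathcal C$ does not bound matchings. In the arena of Section 5.1, let $f_1,\dots,f_{d-1}$ be the moves of a Turing machine with initial configuration $q_0$. Let $f_d$ be the identity on its halting configurations. Consider

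$$\bigcirc(q_0\wedge\bigcirc b_0)\ \to\ \bigcirc\bigcirc\,\mu Z.\Big(\mathit{Go}_d\,\mathit{true}\vee\bigvee_{s<d}\mathit{Go}_sZ\Big).$$

The fix-point holds at $[x,b_j]$ iff a halting configuration is reachable from $x$. So every strategy is fully-uniform if the machine halts, and none is otherwise. ∎

## 7 Discussion

For clocked relations under universal axioms, one pattern separates doubly exponential space from the second level of the analytical hierarchy. Without large matchings, a modal subformula carries only a fixed number of infinite words from one part of the strategy tree to another. With them, the relation can connect plays in pairs along any synchronous injection.

The classification concerns axioms, and not individual relations. The relation from a play to its parent can have arbitrarily large matchings, yet it is MSO-definable in the tree and causes no difficulty. Frame conditions do not see how a relation interacts with the prefix order. In particular, Theorem 1 does not classify hypotheses such as perfect recall. It would be useful to combine the two sources of decidability, for instance for an observation-based player who ranks the plays inside each of her information sets.

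Some questions of complexity also remain. On the decidable side we have not determined which frame conditions are 2-EXPSPACE-hard, as total preorders are, and which stay in 2-EXPTIME. Our procedure for fix-points is non-elementary, and we do not know whether this is necessary.
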